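# Feature Generation for Temporal-difference Learning: The Exact Greedy Rate and the Benefit of Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

We study temporal-difference (TD) methods that build their own features by testing candidates against the TD error and refitting the output weights. The basic method of this type, OMP-TD, reduces to orthogonal matching pursuit when the discount factor $\gamma$ is zero, and its error with $m$ features is then $O(m^{-1/2})$. For $\gamma>0$ the TD error is in general not a gradient, and the classical analysis does not apply. We prove that the worst-case error of OMP-TD on an $\ell^1$ (Barron) ball is $\Theta(m^{-\arccos(\gamma)/\pi})$. The lower bound holds even when two features represent the value function exactly. We also derive an error bound from a single trajectory, and show that a lookahead of order $\log\log m$ is necessary and sufficient to recover the rate of regression. Finally, we give a generate-and-test procedure of fixed width that attains the optimal rate $m^{-1/2}$ with one-step TD errors for every $\gamma$.

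## 1 Introduction

Policy evaluation with fixed linear features is well understood: on-policy TD learning converges, and its limit is within a constant factor of the best approximation in the span of the features (Tsitsiklis & Van Roy, 1997). The accuracy therefore depends on the features, and many methods construct them during learning. A common design is to generate candidates, keep the one most correlated with the TD error, and recompute the TD solution (Parr et al., 2007; Painter-Wakefield & Parr, 2012; Geramifard et al., 2013). If the candidates are neurons, this grows a two-layer network one unit at a time.

In regression, this design is orthogonal matching pursuit (OMP). It approximates every function in the convex hull of a bounded dictionary at the rate $m^{-1/2}$, whatever the dimension or the coherence of the dictionary (DeVore & Temlyakov, 1996). The proof uses that a feature correlated with the residual must reduce the loss. For an irreversible Markov chain, a feature can be strongly correlated with the TD error and still be useless for representing the value function. Painter-Wakefield & Parr (2012), who introduced OMP-TD, showed that it can fail to recover a sparse value function, although it outperformed earlier methods in their experiments. This leaves the following question:

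*At what rate does feature generation driven by the TD error converge, and can it match the rate of regression?*

We answer both parts. Let

$$\omega=\omega(\gamma):=\frac{\arccos\gamma}{\pi}.$$

Our results are as follows.

- OMP-TD has error $O(m^{-\omega})$ for every Markov chain and every bounded dictionary. The bound allows misspecification and inexact selection, and it extends to learning from one trajectory.
- The exponent is exact for every $\gamma\in(0,1)$. It equals $1/3$ at $\gamma=0.5$, about $0.144$ at $\gamma=0.9$, and about $0.045$ at $\gamma=0.99$. With $q$-step TD errors, the exact exponent is $\omega(\gamma^q)$.
- A procedure that keeps $m$ features, and repeatedly replaces the oldest by a candidate tested against the accumulated TD error, attains the optimal rate $m^{-1/2}$.

### 1.1 Related Works

**Feature Selection for TD Learning.** Parr et al. (2007) proved that a new feature improves the approximation bound if its angle to the TD error is less than $\arccos\gamma$. Geramifard et al. (2013) quantified the improvement under this condition. For $\gamma$ near one, it requires the dictionary to contain nearly the TD error itself at every step. We assume only that the value function is close to a bounded combination of features. To our knowledge, no rate for OMP-TD was known under this assumption. Bellman residual minimization is a least-squares problem and inherits the theory of OMP (Painter-Wakefield & Parr, 2012), and Ghavamzadeh et al. (2011) analyzed Lasso-TD. Both compute different solutions from OMP-TD.

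**Greedy and Galerkin Methods.** Barron et al. (2008) extended the theory of OMP to misspecified and noisy regression, and Siegel et al. (2023) applied it to neural solvers for symmetric elliptic equations. Cancès et al. (2013) discussed the difficulties of greedy methods for nonsymmetric equations. The closest technique to ours is due to Feischl (2022), who studied adaptive finite elements. Through triangular factorization, he bounded the sum of $N$ squared Galerkin increments by $O(N^{1-\epsilon})$ times the initial squared error, for some $\epsilon>0$. Our Lemma 3.1 is an estimate of this type with the sharp exponent for coercive problems.

**Neuron Replacement and Two-timescale Training.** Generate-and-test methods reinitialize hidden units during training (Mahmood & Sutton, 2013; Dohare et al., 2024), and similar resets help in deep reinforcement learning (Sokar et al., 2023). In supervised learning, solving for the output layer reduces training to a convex problem over the distribution of the neurons (Takakura & Suzuki, 2024; Wang et al., 2024). We also eliminate the output layer, but the reduced TD problem comes with no objective to minimize.

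### 1.2 Notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of a real Hilbert space, and use the same symbols for its complexification and for operator norms. The numerical range of a square matrix $G$ is $W(G)=\{z^*Gz:\|z\|=1\}$. The Kullback–Leibler divergence is $\mathrm{KL}(\mu\,\|\,\nu)=\int\log(d\mu/d\nu)\,d\mu$. Throughout, $0<\gamma<1$ and

$$\theta=\arcsin\gamma,\qquad c=\cos\theta=\sqrt{1-\gamma^2},\qquad \beta=\frac{2\theta}{\pi}=1-2\omega .$$

## 2 Problem Settings

### 2.1 Policy Evaluation and the TD Fixed Point

Consider a Markov chain on a standard Borel space with stationary distribution $\rho$. Its transition operator $(Pf)(x)=\mathbb E[f(x')\mid x]$ satisfies $\|P\|\le1$ on $L^2(\rho)$. For a reward $r\in L^2(\rho)$, the value function $V$ solves

$$AV=r,\qquad A:=I-\gamma P .$$

The TD error of a function $f$ is $r+\gamma Pf-f=A(V-f)$. The *TD fixed point* on a finite-dimensional subspace $S$ is the function $f\in S$ whose TD error is orthogonal to $S$. It exists and is unique because

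$$\mathcal E(f):=\langle Af,f\rangle\ge(1-\gamma)\|f\|^2 .$$

This is the solution computed by least-squares TD.

### 2.2 Greedy Feature Generation

A *dictionary* $\mathcal D$ is a family of functions of norm at most one, such as the neurons $x\mapsto\tanh(w\cdot x)$. The Barron ball $\mathcal B(R)$ is the closed convex hull of $\{\pm Rh:h\in\mathcal D\}$.

OMP-TD starts from $S_0=\{0\}$. At step $k$ it computes the TD fixed point $V_k$ on $S_k$ and its TD error $\delta_k$. It then selects $h_{k+1}\in\mathcal D$ with

$$|\langle\delta_k,h_{k+1}\rangle|\ge\tau\sup_{h\in\mathcal D}|\langle\delta_k,h\rangle| \tag{1}$$

and sets $S_{k+1}=S_k+\operatorname{span}\{h_{k+1}\}$. The original algorithm has $\tau=1$. A value $\tau\in(0,1)$ allows an inexact search.

## 3 Convergence Analysis

In regression, the increments $V_k-V_{k-1}$ are orthogonal, so their squared norms sum to at most the initial squared error. For TD fixed points, orthogonality holds in one direction only: $A(V_k-V_{k-1})$ is orthogonal to the earlier increments. The next lemma measures the resulting loss.

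**Lemma 3.1.** *Let $V_0,\dots,V_N$ be the TD fixed points on any nested finite-dimensional subspaces $S_0\subseteq\dots\subseteq S_N$, and let $E_k=\mathcal E(V-V_k)$. Then $E_N\le c^{-2}E_0$ and*

$$\sum_{k=1}^N\mathcal E(V_k-V_{k-1})\le14\,c^{-4}N^{\beta}E_0 .$$

The proof, in Appendix B.1, writes the form $\langle A\cdot,\cdot\rangle$ in the basis of normalized increments. The resulting matrix is triangular with unit diagonal, and its numerical range lies in a sector of half-angle $\theta$. A conformal map of this sector gives the exponent $\beta=2\theta/\pi$.

The rule (1) makes every increment large while the error is large. Since $\beta<1$, this cannot continue for long.

**Theorem 3.2.** *For every $V^\circ\in\mathcal B(R)$ and $m\ge1$, OMP-TD satisfies*

$$\|V-V_m\|\le\frac{4\,\|V-V^\circ\|}{1-\gamma^2}+\frac{37R}{\tau(1-\gamma^2)^{5/2}}\;m^{-\omega}.$$

We prove this in Appendix B.2. The algorithm does not need to know $R$, and the bound does not depend on the size of the dictionary or of the state space.

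*Remark 3.3.* The proof uses only $\|I-A\|\le\gamma$. It therefore covers the greedy Galerkin method for any bounded coercive bilinear form. Indeed, in the inner product given by its symmetric part, such a form is represented by $I+J$ with $J$ skew-adjoint. If $\|J\|\le\tan\theta$, then $\|I-\cos^2\theta\,(I+J)\|\le\sin\theta$, and the rate is $m^{-(1/2-\theta/\pi)}$.

We next consider learning from a trajectory $x_1,\dots,x_n$ with an arbitrary initial state. Identify functions with their vectors of values, and let $\langle f,g\rangle_n=\frac1n\sum_if_ig_i$. As in pathwise least-squares TD (Lazaric et al., 2012), define $(\hat Pf)_i=f_{i+1}$ for $i<n$ and $(\hat Pf)_n=0$.

Empirical OMP-TD fits $\hat V_k=\sum_hz_hh$ over the selected features, with a ridge of size $1/n$:

$$\langle\hat\delta_k,h\rangle_n=z_h/n\quad\text{for each selected }h,\qquad\hat\delta_k=r+\gamma\hat P\hat V_k-\hat V_k . \tag{2}$$

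It then adds an unselected feature that maximizes $|\langle\hat\delta_k,h\rangle_n|$.

**Theorem 3.4.** *Suppose that $\mathcal D$ consists of $D$ functions bounded by one, and that $|V|\le V_{\max}$. Fix $V^\circ\in\mathcal B(R)$, $1\le m\le\min\{n,D\}$ and $p\in(0,1)$. With probability at least $1-p$,*

$$\|V-\hat V_m\|_n\le C_\gamma\left(\|V-V^\circ\|_n+Rm^{-\omega}+V_{\max}\sqrt{\frac{m\log(2nD)+\log(1/p)}{n}}\right),$$

*where $C_\gamma$ depends only on $\gamma$.*

Appendix B.3 gives the proof. No mixing or eigenvalue condition is needed.

## 4 Lower Bound and the Effect of Lookahead

We now show that the dependence of the exponent on $\gamma$ is exact.

**Theorem 4.1.** *For every $\gamma\in(0,1)$, there are a Markov chain, a reward and a countable dictionary of unit vectors with the following properties. The value function is $V=(h_+-h_-)/2$ for two features $h_\pm\in\mathcal D$, so $V\in\mathcal B(1)$. OMP-TD with $\tau=1$ has a unique choice at every step, and*

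$$\|V-V_m\|\ge\frac{\omega^2(1-\gamma)}{6}\,m^{-\omega}\qquad\text{for all }m\ge1 .$$

*For each fixed $m$, the inequality also holds on such an instance with finitely many states and features.*

The construction, in Appendix C.1, is a linear Gaussian system. Each time the algorithm fits one coordinate, the refit raises the TD error on the next coordinate, which then wins the test. The two features that represent $V$ are never selected.

Multi-step methods replace the TD error by

$$\sum_{j<q}\gamma^jP^jr+\gamma^qP^qf-f=(I-\gamma^qP^q)(V-f).$$

Let $\mathcal R_q(m)$ be the supremum of $\|V-V_m\|$ for the resulting algorithm with $\tau=1$, taken over all chains, dictionaries and $V\in\mathcal B(1)$.

**Corollary 4.2.** *For every $q\ge1$, we have $\mathcal R_q(m)=\Theta(m^{-\omega(\gamma^q)})$. The implied constants depend only on $\gamma^q$, and they are absolute when $\gamma^q\le1/2$.*

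This is proved in Appendix C.2. When $\gamma^q\le1/2$, it says that $\sqrt m\,\mathcal R_q(m)$ is of order $m^{\arcsin(\gamma^q)/\pi}$. Hence the rate of regression is recovered exactly when

$$q\ge\frac{\log\log m-O(1)}{\log(1/\gamma)} .$$

## 5 Generate-and-test with Replacement

The loss in Theorem 4.1 can be avoided with one-step TD errors, if we allow features to be discarded and let the test remember past errors.

### 5.1 Replacement Procedure

Let $\mathcal D=\{h_w\}$ be measurably parameterized, and let $\nu$ be the distribution from which candidates are generated. For $s\in L^2(\rho)$, define

$$\nu_s(dw)\propto\cosh\langle s,h_w\rangle\,\nu(dw).$$

To sample from $\nu_s$, we generate $w\sim\nu$ and accept it with probability proportional to $\cosh\langle s,h_w\rangle$. For a finite dictionary, direct sampling takes one pass over the features, as does a step of OMP-TD.

Start with $m$ independent features from $\nu$, ordered arbitrarily by age, and set $s_1=0$. For $t=1,\dots,T$:

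1. Replace the oldest feature by a sample from $\nu_{s_t}$.
2. Compute the TD fixed point $V_t$ on the current $m$ features, and its TD error $\delta_t$.
3. Set $s_{t+1}=s_t+m^{-3/2}\,\delta_t/\|\delta_t\|$, with the convention $0/0=0$.

### 5.2 Optimal Rate

We use a bounded-coefficient version of the KL-restricted Barron class of Takakura & Suzuki (2024).

**Definition 5.1.** The class $\mathcal B(R,M)$ consists of the functions $\int a(w)h_w\,\mu(dw)$ with $|a|\le R$ and $\mathrm{KL}(\mu\,\|\,\nu)\le M$, where $\mu$ is a probability measure.

For $D$ features and uniform $\nu$, we have $\mathcal B(R,\log D)=\mathcal B(R)$.

**Theorem 5.2.** *Let $V^\circ\in\mathcal B(R,M)$ and $T\ge2(M+1)m^2$. Then*

$$\frac1T\sum_{t=1}^T\mathbb E\|V-V_t\|\le\frac{1}{\sqrt{1-\gamma^2}}\left(\|V-V^\circ\|+\frac{2R}{\sqrt m}\right).$$

The proof, in Appendix D, combines the potential of exponential weights (Freund & Schapire, 1997) with Maurey's sampling argument (Pisier, 1981).

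The rate is optimal. If $V$ is the average of $2m$ elements of an orthonormal dictionary, any $m$ features leave an error of at least $1/(2\sqrt m)$. The quantity $M$ affects only the number of rounds. In particular, on the instance of Theorem 4.1, any $\nu$ that gives positive mass to $h_+$ and $h_-$ yields error $O(m^{-1/2})$ after $O(m^2)$ rounds.

## 6 Conclusion

We determined the worst-case rate of OMP-TD. Its exponent is $\arccos(\gamma)/\pi$, so the method always converges on a Barron ball, but it can be much slower than OMP in regression. A lookahead of order $\log\log m$ removes the gap, and so does replacement guided by accumulated TD errors.

Our lower bound is over all dictionaries, and a particular dictionary may allow a faster rate. Theorem 5.2 uses exact TD errors and removes the oldest feature. It does not cover removal by weight magnitude. We also do not bound the cost of searching an infinite dictionary.

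## A Auxiliary Lemmas

We call a bounded operator $G$ on a real Hilbert space *sectorial* if its symmetric part is bounded below by a positive multiple of $I$, and $|\arg\langle Gf,f\rangle|\le\theta$ for every nonzero $f$ in the complexification.

**Lemma A.1.**

*(a) If $G$ is sectorial, then $|\langle Gf,g\rangle|\le c^{-1}\langle Gf,f\rangle^{1/2}\langle Gg,g\rangle^{1/2}$ for all real $f,g$.*

*(b) If $\|I-A\|\le\gamma$, then $A$ is sectorial, and for all real $f$,*

$$\|Af\|^2+c^2\|f\|^2\le2\mathcal E(f). \tag{3}$$

*Proof.* (a) Let $\Sigma$ be the symmetric part of $G$, and write $G=\Sigma^{1/2}(I+J)\Sigma^{1/2}$ with $J$ skew-adjoint. The sector condition bounds the numerical radius of the self-adjoint operator $iJ$ by $\tan\theta$. Thus $\|I+J\|^2=1+\|J\|^2\le c^{-2}$, which gives the claim.

(b) For a complex unit vector $f$, the number $\langle Af,f\rangle$ lies in the disc with center $1$ and radius $\gamma=\sin\theta$. So $A$ is sectorial. Expanding $\|Af-f\|^2\le\gamma^2\|f\|^2$ gives (3). ∎

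**Lemma A.2** (Crouzeix & Palencia, 2017). *If $G$ is a square matrix and $F$ is holomorphic on a neighborhood of $W(G)$, then $\|F(G)\|\le(1+\sqrt2)\max_{W(G)}|F|$.*

**Lemma A.3.** *Let $G$ be a real sectorial $N\times N$ matrix whose eigenvalues all equal one. Then $\|x\|^2\le14\,c^{-2}N^\beta\,x^\top Gx$ for all $x\in\mathbb R^N$.*

*Proof.* The case $N=1$ is trivial, so let $N\ge2$. Using principal branches, define

$$\psi(z)=\frac{1-z^{1/\beta}}{1+z^{1/\beta}},\qquad g(u)=\left(\frac{1+u}{1-u}\right)^\beta=\exp\Big(2\beta\sum_{j\text{ odd}}\frac{u^j}{j}\Big).$$

On $W(G)$ we have $z\ne0$ and $|\arg z^{1/\beta}|\le\theta/\beta=\pi/2$. Hence $\psi$ is holomorphic near $W(G)$, and $|\psi|\le1$ on $W(G)$. Also $\psi(1)=0$, and $g(\psi(z))=1/z$ near $z=1$.

Let $g_N$ be the Taylor polynomial of $g$ at zero of degree $N-1$. Then $g_N(\psi(z))-1/z$ vanishes to order at least $N$ at $z=1$. Since $(G-I)^N=0$, it follows that

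$$G^{-1}=(g_N\circ\psi)(G).$$

The Taylor coefficients of $g$ are nonnegative. With $u_0=1-1/N$, we therefore have

$$\max_{|u|\le1}|g_N(u)|=g_N(1)\le u_0^{-(N-1)}g(u_0)\le e\,(2N-1)^\beta .$$

Lemma A.2 now gives $\|G^{-1}\|\le2e(1+\sqrt2)N^\beta\le14N^\beta$.

Finally, apply Lemma A.1(a) to $y=G^{-1}x$ and $x$:

$$\|x\|^4=\langle Gy,x\rangle^2\le c^{-2}\langle x,G^{-1}x\rangle\,x^\top Gx\le14\,c^{-2}N^\beta\|x\|^2\,x^\top Gx .\qquad∎$$

The next lemma uses the triangular factors of a Toeplitz symbol with a jump, which are classical objects (Böttcher & Silbermann, 1999). Put $\alpha=\theta/\pi\in(0,1/2)$ and $(1-z)^\alpha=\sum_{j\ge0}\ell_jz^j$. Let $L_N$ be the $N\times N$ lower triangular matrix with entries $(L_N)_{ij}=\ell_{i-j}$. Its diagonal entries equal one.

**Lemma A.4.**

*(a) The matrix $A_N=c\,L_N(L_N^\top)^{-1}$ satisfies $\|I-A_N\|\le\gamma$.*

*(b) The partial sums $b_j=\ell_0+\dots+\ell_j$ satisfy $1=b_0>b_1>\dots>0$ and*

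$$\frac{N^{2\omega}}4\le\sum_{j<N}b_j^2\le\frac{N^{2\omega}}{2\omega}.$$

*Proof.* (a) Write $L=L_N$. Extend $x\in\mathbb R^N$ by zero to $\mathbb Z$, and define

$$u_i=\sum_{j\ge0}\ell_jx_{i-j},\qquad v_i=\sum_{j\ge0}\ell_jx_{i+j}.$$

On $\{1,\dots,N\}$ these sequences equal $Lx$ and $L^\top x$. Moreover, $u_i=0$ for $i<1$ and $v_i=0$ for $i>N$. Therefore $\langle Lx,L^\top x\rangle=\langle u,v\rangle_{\ell^2(\mathbb Z)}$.

The sequence $(\ell_j)$ is absolutely summable, with Fourier series $\Lambda(t)=(1-e^{it})^\alpha$. We have $\hat u=\Lambda\hat x$, $\hat v=\bar\Lambda\hat x$ and $|\arg\Lambda^2|\le\pi\alpha=\theta$. By Parseval's identity,

$$\langle u,v\rangle=\int_0^{2\pi}\operatorname{Re}(\Lambda^2)\,|\hat x|^2\,\frac{dt}{2\pi}\ge c\int_0^{2\pi}|\Lambda\hat x|^2\,\frac{dt}{2\pi}=c\|u\|^2=c\|v\|^2 .$$

Thus $2\langle Lx,L^\top x\rangle\ge c(\|Lx\|^2+\|L^\top x\|^2)$, and so

$$\|(I-A_N)L^\top x\|^2=\|L^\top x-cLx\|^2\le(1-c^2)\|L^\top x\|^2 .$$

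Since $L^\top$ is invertible, this proves (a).

(b) The $b_j$ are the Taylor coefficients of $(1-z)^{\alpha-1}$, so $b_j=\prod_{i=1}^j(1-\alpha/i)$. They are positive and strictly decreasing, and

$$b_j\le\exp\Big(-\alpha\sum_{i\le j}\frac1i\Big)\le(j+1)^{-\alpha}.$$

For $i\ge2$, concavity gives $1-\alpha/i\ge(1-1/i)^\alpha$. Hence $b_j\ge(1-\alpha)j^{-\alpha}$ for $j\ge1$, and $b_j\ge N^{-\alpha}/2$ for all $j<N$. Summing the squares and using $1-2\alpha=2\omega$ proves (b). ∎

**Lemma A.5** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $(\mathcal F_i)$ be a filtration. Suppose that $\phi_i\in\mathbb R^k$ is $\mathcal F_i$-measurable, and that $\xi_i$ is $\mathcal F_{i+1}$-measurable with $\mathbb E[e^{t\xi_i}\mid\mathcal F_i]\le e^{t^2\sigma^2/2}$ for all real $t$. Let $\Phi$ have rows $\phi_1^\top,\dots,\phi_n^\top$. With probability at least $1-p$,*

$$\xi^\top\Phi(I+\Phi^\top\Phi)^{-1}\Phi^\top\xi\le\sigma^2\big(\log\det(I+\Phi^\top\Phi)+2\log(1/p)\big).$$

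## B Proofs for Section 3

In Appendices B.1 and B.2, $A$ may be any operator on a real Hilbert space with $\|I-A\|\le\gamma$. As before, $V_k\in S_k$ is defined by $\delta_k:=A(V-V_k)\perp S_k$.

### B.1 Proof of Lemma 3.1

Since $V_N-V_0\in S_N$, Lemma A.1 gives

$$E_N=\langle A(V-V_N),V-V_0\rangle\le c^{-1}\sqrt{E_NE_0}.$$

This is the first claim.

Let $d_k=V_k-V_{k-1}\in S_k$. Then $Ad_k=\delta_{k-1}-\delta_k$ is orthogonal to $S_{k-1}$, and hence to $d_j$ for all $j<k$. Discard the indices with $d_k=0$. If none remain, there is nothing to prove. For the remaining indices, set

$$x_k=\mathcal E(d_k)^{1/2},\qquad u_k=d_k/x_k,\qquad G_{jk}=\langle Au_k,u_j\rangle .$$

The matrix $G$ is lower triangular with unit diagonal, and it has size at most $N$. In particular it is invertible, so the $u_k$ are linearly independent. For a complex vector $z\ne0$, we have $z^*Gz=\langle Au,u\rangle$ with $u=\sum_kz_ku_k\ne0$. Thus $G$ is sectorial, and Lemma A.3 yields

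$$\sum_k\mathcal E(d_k)=\|x\|^2\le14\,c^{-2}N^\beta\,\mathcal E(V_N-V_0).$$

Finally,

$$\mathcal E(V_N-V_0)=\langle\delta_0-\delta_N,V_N-V_0\rangle=\langle A(V-V_0),V_N-V_0\rangle\le c^{-1}\sqrt{E_0\,\mathcal E(V_N-V_0)} .$$

So $\mathcal E(V_N-V_0)\le c^{-2}E_0$, and the second claim follows. ∎

### B.2 Proof of Theorem 3.2

We prove a slightly more general statement, which is also used in Appendix B.3.

**Proposition B.1.** *Let $m\ge1$, $\|h_k\|\le1$ and $S_k=\operatorname{span}\{h_1,\dots,h_k\}$. Suppose that a vector $V^\circ$ satisfies*

$$\langle\delta_k,V^\circ\rangle\le R\,|\langle\delta_k,h_{k+1}\rangle|\qquad(0\le k<m). \tag{4}$$

*Then $\|V-V_m\|\le4c^{-2}\|V-V^\circ\|+37c^{-5}Rm^{-\omega}$.*

*Proof.* Let $\varepsilon=\|V-V^\circ\|$. If $E_k\le8\varepsilon^2$ for some $k<m$, then (3) and Lemma 3.1 give

$$\|V-V_m\|^2\le2c^{-2}E_m\le16c^{-4}\varepsilon^2 .$$

We may therefore assume that $E_k>8\varepsilon^2$ for all $k<m$. By orthogonality, (4) and (3),

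$$E_k=\langle\delta_k,V\rangle\le R|\langle\delta_k,h_{k+1}\rangle|+\varepsilon\sqrt{2E_k}\le R|\langle\delta_k,h_{k+1}\rangle|+E_k/2 .$$

For $k=0$, this gives $E_0\le2R\|\delta_0\|\le2R\sqrt{2E_0}$, so $E_0\le8R^2$. For every $k<m$, we have $\langle\delta_k,h_{k+1}\rangle=\langle Ad_{k+1},h_{k+1}\rangle$ because $\delta_{k+1}\perp h_{k+1}$. Using (3) again,

$$E_k^2\le4R^2\|Ad_{k+1}\|^2\le8R^2\,\mathcal E(d_{k+1}). \tag{5}$$

We show by induction that $E_j\le K(j+1)^{-2\omega}$ for $0\le j\le m$, where $K=672\,c^{-8}R^2$. This holds for $j=0$. For $j\ge1$, let $l=\lfloor j/2\rfloor$ and $N=j-l$. Both parts of Lemma 3.1, together with (5), give

$$Nc^4E_j^2\le\sum_{k=l}^{j-1}E_k^2\le112\,R^2c^{-4}N^\beta E_l .$$

We have $N\ge(j+1)/3$, $l+1\ge(j+1)/2$ and $1-\beta=2\omega\le1$. The induction hypothesis for $l$ then gives

$$E_j^2\le112\cdot6\,c^{-8}R^2K(j+1)^{-4\omega}=K^2(j+1)^{-4\omega},$$

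which completes the induction. By (3), $\|V-V_m\|^2\le1344\,c^{-10}R^2m^{-2\omega}$, and $1344<37^2$. ∎

For $V^\circ\in\mathcal B(R)$, we have $\langle\delta_k,V^\circ\rangle\le R\sup_{h\in\mathcal D}|\langle\delta_k,h\rangle|$. Thus (1) implies (4) with $R/\tau$ in place of $R$, and Theorem 3.2 follows. ∎

### B.3 Proof of Theorem 3.4

**Absorbing the ridge.** We work in $\mathbb R^n\oplus\mathbb R^D$, with $\langle\cdot,\cdot\rangle_n$ on the first summand and the Euclidean inner product on the second. Let $(e_h)$ be the standard basis of $\mathbb R^D$, and define

$$\tilde A=(I-\gamma\hat P)\oplus I,\qquad\tilde r=(r,0),\qquad\tilde h=(h,e_h/\sqrt n).$$

Then $\|I-\tilde A\|\le\gamma$ and $\|\tilde h\|\le\sqrt2$. Let $\tilde S_k$ be the span of the first $k$ selected vectors $\tilde h$. Let $\tilde V_k=\sum_hz_h\tilde h$, where $z_h=0$ for unselected $h$. For every $h\in\mathcal D$,

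$$\langle\tilde r-\tilde A\tilde V_k,\tilde h\rangle=\langle\hat\delta_k,h\rangle_n-z_h/n .$$

By (2), the residual $\tilde r-\tilde A\tilde V_k$ is orthogonal to $\tilde S_k$. The algorithm therefore selects the vector $\tilde h$ with the largest absolute inner product with this residual over the whole dictionary.

Write $V^\circ=\sum_ha_hh$ with $\|a\|_1\le R$, and let $\tilde V^\circ=\sum_ha_h\tilde h$. Then

$$\|(V,0)-\tilde V^\circ\|\le\|V-V^\circ\|_n+R/\sqrt n .$$

**Projecting the noise.** Let $\xi=r-(I-\gamma\hat P)V$, and let $\Pi$ be the orthogonal projection onto $\tilde S_m+\operatorname{span}\{\tilde V^\circ\}$. Put

$$\zeta=\|\Pi(\xi,0)\|,\qquad V'=(V,0)+\tilde A^{-1}\Pi(\xi,0).$$

Then $\|V'-(V,0)\|\le\zeta/(1-\gamma)$. The vector $\tilde r-\tilde AV'=(I-\Pi)(\xi,0)$ is orthogonal to $\tilde S_m$ and to $\tilde V^\circ$. Hence the $\tilde V_k$ are also the fixed points for the target $V'$, and (4) holds for this target with $\tilde V^\circ$, the vectors $\tilde h_k/\sqrt2$ and the radius $\sqrt2R$. Proposition B.1 and $n^{-1/2}\le m^{-\omega}$ give

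$$\|V-\hat V_m\|_n\le C_\gamma\big(\|V-V^\circ\|_n+Rm^{-\omega}+\zeta\big).$$

**Bounding $\zeta$.** The last entry $\xi_n=-\gamma PV(x_n)$ contributes at most $V_{\max}/\sqrt n$ to $\zeta$. We account for this term separately and set $\xi_n=0$. For $i<n$, the entry $\xi_i=\gamma(V(x_{i+1})-PV(x_i))$ satisfies the condition of Lemma A.5 with $\sigma=V_{\max}$, by Hoeffding's lemma.

Fix a set $\mathcal I$ of $m$ features. Let $a'$ be the restriction of $a$ to the complement of $\mathcal I$, scaled to unit Euclidean norm. Let $\Phi$ have as columns the features in $\mathcal I$ and the function $\sum_ha_h'h$. The last column is omitted if the restriction is zero. All entries of $\Phi$ are bounded by $\sqrt D$.

The corresponding lifted vectors span the same space as $\{\tilde h:h\in\mathcal I\}\cup\{\tilde V^\circ\}$, and their Gram matrix is $(I+\Phi^\top\Phi)/n$. The projection of $(\xi,0)$ onto this space therefore has squared norm

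$$n^{-1}\xi^\top\Phi(I+\Phi^\top\Phi)^{-1}\Phi^\top\xi .$$

Hadamard's inequality gives $\log\det(I+\Phi^\top\Phi)\le(m+1)\log(1+nD)$. We apply Lemma A.5 with a union bound over the at most $D^m$ sets $\mathcal I$. With probability at least $1-p$,

$$\zeta\le\frac{V_{\max}}{\sqrt n}\left(1+\sqrt{(m+1)\log(1+nD)+2m\log D+2\log(1/p)}\right).$$

This proves the theorem. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

**The chain.** By Lemma A.4(a), $Q_N=(I-A_N)/\gamma$ is a contraction. Consider the chain on $\mathbb R^N$ given by

$$x'=Q_N^\top x+(I-Q_N^\top Q_N)^{1/2}\xi,\qquad\xi\sim\mathcal N(0,I).$$

The distribution $\mathcal N(0,I)$ is stationary. We identify $y\in\mathbb R^N$ isometrically with the linear function $x\mapsto y\cdot x$. On these functions, $P$ acts as $Q_N$, and $A$ acts as $A_N$.

Our chain is the product of independent blocks of this form, with sizes $N_i=2^i$ for $i\ge0$.

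**The value function and the dictionary.** Let $\kappa=\omega^2(1-\gamma)$ and $\lambda_i=\kappa N_i^{-2\omega}$. Since $1-2^{-2\omega}\ge\omega$,

$$\sum_{j\ge i}\lambda_j\le\lambda_i/\omega. \tag{6}$$

Let $V$ be the linear function whose component in block $i$ is $v_i=c^{-1}\lambda_iL_{N_i}^\top\mathbf 1$, and set $r=AV$. Then

$$A_{N_i}v_i=\lambda_iL_{N_i}\mathbf 1=\lambda_i(b_0,\dots,b_{N_i-1})^\top .$$

The singular values of $A_N$ lie in $[1-\gamma,2]$. Lemma A.4(b) therefore gives

$$\frac{\kappa\lambda_i}{16}\le\|v_i\|^2\le\frac{\kappa\lambda_i}{2\omega(1-\gamma)^2}. \tag{7}$$

By (6), $V$ is well defined in $L^2(\rho)$, with $\|V\|^2\le\omega^2/2<1$. The dictionary consists of all coordinate functions and the two affine functions

$$h_\pm=\sqrt{1-\|V\|^2}\pm V .$$

Linear functions have mean zero, so all features have unit norm. Clearly $V=(h_+-h_-)/2$.

**The run of OMP-TD.** We claim that the coordinates are selected in order, block after block. Suppose that the selected features are all coordinates of the blocks before $i$, together with the first $k<N_i$ coordinates of block $i$. Let $\mathbf 1_{\le k}$ and $\mathbf 1_{>k}$ be the indicator vectors of the first $k$ and of the remaining coordinates in that block.

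Consider the linear function whose components are $v_j$ in the blocks $j<i$, the vector $c^{-1}\lambda_iL_{N_i}^\top\mathbf 1_{\le k}$ in block $i$, and zero in later blocks. It belongs to the selected span, because $L_{N_i}^\top$ is upper triangular. Its TD error $\delta$ has components

$$\delta^{(j)}=\begin{cases}0,&j<i,\\ \lambda_iL_{N_i}\mathbf 1_{>k}=\lambda_i(0,\dots,0,b_0,\dots,b_{N_i-k-1})^\top,&j=i,\\ \lambda_j(b_0,\dots,b_{N_j-1})^\top,&j>i.\end{cases}$$

This vanishes on the selected coordinates, so the function is the TD fixed point.

Coordinate $k+1$ of block $i$ has inner product $\lambda_i$ with $\delta$. Every other coordinate has a strictly smaller absolute inner product. For the two remaining features, note that $\delta$ has mean zero and is orthogonal to the fixed point. Lemma A.4(b) and (6) then give

$$|\langle\delta,h_\pm\rangle|=\langle\delta,A^{-1}\delta\rangle\le\frac{\|\delta\|^2}{1-\gamma}\le\sum_{j\ge i}\frac{\kappa\lambda_j}{2\omega(1-\gamma)}\le\frac{\lambda_i}2 .$$

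The next coordinate is thus the unique choice, which proves the claim.

**The error.** Given $m\ge1$, let $i$ be the smallest index with $2^i-1\ge m$. No coordinate of block $i$ is selected in the first $m$ steps, and $N_i\le2m$. By (7),

$$\|V-V_m\|\ge\|v_i\|\ge\frac\kappa4(2m)^{-\omega}>\frac\kappa6\,m^{-\omega}.$$

**Finitely many states.** Fix $m$, and keep only the blocks up to the index $i$ just defined. The argument above is unchanged, and the dictionary is now finite.

Take increasing finite partitions that generate the Borel sets of the state space, and let $\Pi_l$ be the corresponding conditional expectations. The chain on cells of positive mass, with transition probabilities $\Pr_\rho(x'\in C'\mid x\in C)$, has stationary distribution $\rho(C)$ and transition operator $\Pi_lP$. Use the features $\Pi_lh/\|\Pi_lh\|$, and choose the reward so that the value function is half the difference of the new $h_\pm$.

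Since $\Pi_lh\to h$ in $L^2(\rho)$, all inner products $\langle h,h'\rangle$ and $\langle Ah,h'\rangle$ converge to their original values. The first $m$ selected features are linearly independent, so the corresponding fixed points and test scores also converge. All comparisons above are strict. For large $l$, the algorithm therefore makes the same first $m$ choices, and the error bound persists. ∎

### C.2 Proof of Corollary 4.2

The upper bound is Theorem 3.2 applied to $(P^q,\gamma^q)$.

For the lower bound, take the instance $(P,\rho,V,\mathcal D)$ of Theorem 4.1 for the discount $\gamma^q$. Define a chain $\bar P$ on $q$-tuples by

$$(y_1,\dots,y_q)\mapsto(y',y_1,\dots,y_{q-1}),\qquad y'\sim P(y_q,\cdot).$$

The distribution $\rho^{\otimes q}$ is stationary, and $\bar P^q$ acts as $P$ on functions of $y_1$. Regard $V$ and the features as functions of $y_1$, and use the reward $(I-\gamma\bar P)V$. The $q$-step algorithm on this instance has exactly the run analyzed in Appendix C.1.

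If $\gamma^q\le1/2$, then $\omega(\gamma^q)\ge1/3$, and the constants of both theorems lie between absolute positive constants. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 5.2

Let $\eta=m^{-3/2}$ and $u_t=\delta_t/\|\delta_t\|$, and define

$$\Psi(s)=\log\int\cosh\langle s,h_w\rangle\,\nu(dw).$$

To a sample $w\sim\nu_s$, attach a sign $\sigma\in\{\pm1\}$ with probability proportional to $e^{\sigma\langle s,h_w\rangle}$. The sign does not affect the span of the features. The random vector $\sigma h_w$ has norm at most one, mean $\nabla\Psi(s)$ and covariance $\nabla^2\Psi(s)$. Hence $\nabla\Psi$ is $1$-Lipschitz.

Let $g_t$ be the signed feature drawn in round $t$. We give the initial features the indices $1-m,\dots,0$ and set $s_t=0$ for these indices. Then $\bar g_t=\nabla\Psi(s_t)$ is the conditional mean of $g_t$ given the earlier draws.

**Growth of the potential.** The vector $u_t$ is orthogonal to $g_{t-m+1},\dots,g_t$. Therefore

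$$\langle u_t,\bar g_t\rangle\le\frac1m\sum_{j=t-m+1}^t\|\bar g_t-\bar g_j\|+\Big\|\frac1m\sum_{j=t-m+1}^t(\bar g_j-g_j)\Big\| .$$

Since $\|\bar g_t-\bar g_j\|\le\eta(t-j)$, the first term is at most $\eta(m-1)/2$. The second term is the norm of an average of $m$ martingale differences with second moments at most one, so its expectation is at most $m^{-1/2}$.

By smoothness, $\Psi(s_{t+1})\le\Psi(s_t)+\eta\langle u_t,\bar g_t\rangle+\eta^2/2$. Summing from $\Psi(0)=0$ gives

$$\mathbb E\Psi(s_{T+1})\le\eta T\Big(\frac{\eta m}2+\frac1{\sqrt m}\Big)=\frac{3\eta T}{2\sqrt m}. \tag{8}$$

**Comparison with the target.** Write $V^\circ=\int a(w)h_w\,\mu(dw)$ as in Definition 5.1. The Donsker–Varadhan inequality $\int F\,d\mu\le\mathrm{KL}(\mu\,\|\,\nu)+\log\int e^F\,d\nu$, together with $e^{|z|}\le2\cosh z$, gives

$$\langle s,V^\circ\rangle\le R\int|\langle s,h_w\rangle|\,\mu(dw)\le R\big(M+1+\Psi(s)\big). \tag{9}$$

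By (3) and the arithmetic–geometric mean inequality, $c\|f\|\,\|Af\|\le\mathcal E(f)$. Taking $f=V-V_t$ and using $u_t\perp V_t$, we obtain

$$c\,\|V-V_t\|\le\langle u_t,V\rangle\le\|V-V^\circ\|+\langle u_t,V^\circ\rangle .$$

This also holds when $\delta_t=0$, since then $V_t=V$.

We average over $t$, use $\sum_tu_t=s_{T+1}/\eta$, and apply (8) and (9):

$$\frac cT\sum_{t=1}^T\mathbb E\|V-V_t\|\le\|V-V^\circ\|+R\left(\frac{(M+1)m^{3/2}}T+\frac3{2\sqrt m}\right).$$

For $T\ge2(M+1)m^2$, the expression in parentheses is at most $2/\sqrt m$. ∎
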